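\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Realignment by $G$-equivariant diffusion maps\\ and the Yang--Mills flow}
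\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $G$-equivariant diffusion maps of Rosen, Cheng and Shkolnisky are used to align data points under the action of a compact group. The resulting alignments differ from those obtained by comparing the points directly. We ask what happens when the new alignments are fed back into the diffusion and the procedure is repeated. For a free action on a closed manifold, we show that each step increases the trace of the heat kernel, whatever the diffusion time. As this time tends to zero, the iteration converges smoothly to a Yang--Mills flow, for as long as that flow is smooth. If the group is a torus, the curvature is approximated uniformly for all time. If moreover the orbit space has vanishing first Betti number, as in cryo-electron microscopy, the iteration converges geometrically to a fixed point. An example shows that otherwise the holonomy can leave the flow after exponentially many steps.
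\end{abstract}

\section{Introduction}
Many data sets are recorded in arbitrary poses, and their points must be aligned before they can be compared or averaged. A standard model is that the data lie on a manifold $\M$ on which a compact Lie group $G$ acts by isometries. For instance, the projection images of an asymmetric molecule in cryo-electron microscopy form a copy of $SO(3)$, on which $SO(2)$ acts by in-plane rotations. The direct way to align a point $y$ with a point $x$ is to choose $u\in G$ that brings $u\cdot y$ closest to $x$.

Rosen, Cheng and Shkolnisky~\cite{RCS} proposed to align the embedded points instead. Their embedding is a diffusion map~\cite{CL} built from the $G$-invariant graph Laplacian, which approximates the Laplace--Beltrami operator of $\M$~\cite{GGL}. If $(\lambda_i,\phi_i)$ are the eigenpairs of the latter, the continuum versions of the embedding and of the alignment rule are
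\begin{equation}\label{eq:rule}
\Phi_t(x)=\big(e^{-t\lambda_i}\phi_i(x)\big)_{i\ge0},\qquad
u_t(x,y)=\argmin_{u\in G}\norm{\Phi_t(x)-\Phi_t(u\cdot y)}.
\end{equation}

The Laplacian of $\M$ is determined by the distances between orbits, the lengths within each orbit, and the direct alignments of neighboring orbits. Thus \eqref{eq:rule} takes one system of alignments as input and returns another. This raises the question studied here. In which direction does the embedding change the alignments, and where do they go if its output is used as its next input? A system of infinitesimal alignments is a connection $A$ on the bundle $\M\to\M/G$, so the question concerns the iterates of a map $T_t$ on connections. Our answer is that
\begin{equation}\label{eq:answer}
T_t^{\,j}(A_0)=A(jt/3)+O(t),
\end{equation}
where $A(s)$ is the Yang--Mills flow starting at $A_0$, with respect to the given metrics on the orbits. The curvature of a connection measures the failure of alignments to close up around small loops. Hence, repeated realignment is a steepest descent for this inconsistency.

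Earlier work on such maps comes from two directions. The first is the use of eigenvectors to clean up group elements attached to the edges of a graph. Angular synchronization~\cite{Singer} uses a single eigenvector. Fan and Zhao~\cite{FZ}, extending vector diffusion maps~\cite{SW}, use a rule of the form \eqref{eq:rule} and study its robustness to random edges. In lattice gauge theory, Bruckmann and Ilgenfritz~\cite{BI} rebuild link variables from low Laplacian modes and observe numerically that this smooths the field.

The second direction is geometric. B\'erard, Besson and Gallot~\cite{BBG} found the Ricci tensor in the metric induced by $\Phi_t$, and Gigli and Mantegazza~\cite{GM} constructed a heat kernel metric tangent to the Ricci flow. The work closest to ours is that of Stern~\cite{Stern}. He shows that the connection induced by the heat kernel embedding of a vector bundle is $A+O(t)$. He also introduces iterations that alternate between a finite-dimensional eigenspace and the connection it induces. These are monotone for semiconnections, though they may terminate, and he notes that the monotonicity is disturbed in the Riemannian version. For holomorphic bundles over projective manifolds, Keller and Seyyedali~\cite{KS} approximate Donaldson's heat flow, and through it the Yang--Mills flow, by flows of Grassmannian embeddings. We know of no earlier result identifying the limit of iterated heat kernel connections. Our results require no holomorphic structure and hold in every dimension.

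We prove three main results. First, for every $t>0$, the map $T_t$ is a preconditioned gradient step for the heat trace, and it never decreases this trace (Theorem~\ref{thm:mono}). Second, \eqref{eq:answer} holds in every $C^m$ norm, without gauge fixing, for every compact group and every invariant metric (Theorem~\ref{thm:flow}). The expansion of a single step follows quickly from~\cite{BBG}. The difficulty is to control on the order of $1/t$ steps of a nonlinear, nonlocal map that does not smooth in the gauge directions. Third, for tori we control all the iterates at once, and we prove their convergence at fixed $t$ when the first Betti number of $\M/G$ vanishes (Theorem~\ref{thm:torus}).

Section~\ref{sec:align} defines the map $T_t$, and Section~\ref{sec:mono} describes its variational structure. Section~\ref{sec:flow} presents the convergence theorems, and Section~\ref{sec:ex} works out examples. Section~\ref{sec:sum} lists what remains open. The proofs are in the appendices.

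\section{Alignment by equivariant diffusion maps}\label{sec:align}
Let $\M$ be a closed connected Riemannian manifold of dimension $n$, with volume measure $\mu$. Let $G$ be a compact Lie group with $0<\dim G<n$, acting freely by isometries. We write $\pi:\M\to B=\M/G$ for the quotient map, $g_B$ for the quotient metric, $V=\ker d\pi$ for the vertical bundle, and $h$ for the metric on $V$. Let $\Omega^i$ be the space of smooth $i$-forms on $B$ with values in the vector bundle $V/G$. In particular, $\Omega^0$ consists of the invariant vertical vector fields. Inner products $\ip{\cdot}{\cdot}$ and adjoints are those of $L^2(\mu)$.

A \emph{connection} is a smooth equivariant projection $A:T\M\to V$. Connections form an affine space over $\Omega^1$. The lift of $X\in TB$ to the horizontal space $\ker A$ is denoted by $X^A$, so that $X^{A+a}=X^A-aX$. The next lemma records the standard fact that least squares alignment defines a connection.

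\begin{lemma}\label{lem:align}
Let $\Phi$ be a smooth equivariant embedding of $\M$ in a Hilbert space on which $G$ acts orthogonally. Let $A^\Phi$ be the projection onto $V$ that is orthogonal for the induced metric, and let $y(s)$ be a smooth curve with $y(0)=x$. For small $s$, the function $u\mapsto\norm{\Phi(x)-\Phi(u\cdot y(s))}$ has a unique minimizer $u(s)$, and the aligned curve $u(s)\cdot y(s)$ has initial velocity $(1-A^\Phi)y'(0)$.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:align}.\end{proof}

Every connection $A$ defines an invariant metric
\[
g_A=\pi^*g_B+h(A\,\cdot,A\,\cdot).
\]
This metric has the same distances between orbits, the same lengths within orbits, and the same volume $\mu$ as the original one. The original metric is recovered when $A$ is the connection of direct alignment. Let $\Delta_A\ge0$ be the Laplacian of $g_A$, with real orthonormal eigenfunctions $\phi_i$ and eigenvalues $\lambda_i$. The corresponding map $\Phi_t$ in \eqref{eq:rule} is an equivariant embedding for all $t>0$. It induces the metric $c_t\gamma_t(A)$, where
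\begin{equation}\label{eq:gamma}
\gamma_t(A)=\frac1{c_t}\sum_i e^{-2t\lambda_i}\,d\phi_i\otimes d\phi_i,\qquad c_t=\frac{(8\pi t)^{-n/2}}{4t}.
\end{equation}

\begin{definition}
The \emph{realignment} $T_t(A)$ of $A$ is the $\gamma_t(A)$-orthogonal projection onto $V$. Given $A_0$ and $t$, we write $A_j=T_t^{\,j}(A_0)$.
\end{definition}

By Lemma~\ref{lem:align}, $T_t(A)$ is the infinitesimal form of the rule \eqref{eq:rule}. All the iterates are smooth connections.

To obtain a formula, define the mixed block $\sigma k\in\Omega^1$ of an invariant symmetric tensor $k$ by $h((\sigma k)X,U)=k(X^A,U)$ for $U\in V$. Let $J=\sigma\gamma_t(A)$, and let $\Gamma=\Gamma_t(A)$ be the positive endomorphism of $V$ that represents the restriction of $\gamma_t(A)$ to $V$. Then
\begin{equation}\label{eq:T}
T_t(A)=A+\Gamma^{-1}J.
\end{equation}

\section{Monotonicity of realignment}\label{sec:mono}
In this section we find the quantity that realignment improves. It is the normalized heat trace
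\[
\Y_t(A)=-\frac3t\,(8\pi t)^{n/2}\,\Tr e^{-2t\Delta_A}.
\]

\begin{theorem}\label{thm:mono}
For every $t>0$, the following hold.
\begin{enumerate}
\item $T_t(A)=A-\frac t3\,\Gamma^{-1}\grad\Y_t(A)$. In particular, the fixed points of $T_t$ are the critical points of $\Y_t$.
\item With $a=T_t(A)-A$,
\begin{equation}\label{eq:mono}
\Y_t(T_t(A))+\frac3{2t}\ip{\Gamma a}{a}\le\Y_t(A).
\end{equation}
\item $\Y_t$ is bounded below. Hence $\sum_j\ip{\Gamma_t(A_j)(A_{j+1}-A_j)}{A_{j+1}-A_j}<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:mono}.\end{proof}

The proof is an alternating minimization, as in~\cite{Stern}. Inequality \eqref{eq:mono} plays the role that the energy inequality of Esedo\=glu and Otto~\cite{EO} plays for threshold dynamics.

\begin{remark}
In~\cite{RCS}, coordinates with $e^{-t\lambda_i}\le\delta$ are discarded. As long as the truncated $\Gamma$ is invertible, the proof of \eqref{eq:mono} applies to this version too, with $e^{-2t\lambda}$ replaced in $\Y_t$ by the convex function $\max(e^{-2t\lambda}-\delta^2,0)$.
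\end{remark}

We next let $t\to0$. Let $F_A(X,Y)=-A[X^A,Y^A]$ be the curvature of $A$, and let $\mathrm{II}_A$ be the second fundamental form of the orbits in $g_A$. Define
\[
\Y(A)=\int_\M\Big(\tfrac12|F_A|^2+|\mathrm{II}_A|^2\Big)d\mu,
\]
where $|F_A|^2=\sum_{\alpha<\beta}|F_A(X_\alpha,X_\beta)|^2$ in an orthonormal frame of $B$. If all orbit metrics come from one bi-invariant metric on $G$, then $\mathrm{II}_A=0$ and $\Y$ is the classical Yang--Mills energy. If $G$ is a torus, then $|\mathrm{II}_A|$ does not depend on $A$, and $\Y$ is a weighted Yang--Mills energy plus a constant. In general, the second term involves no derivatives of $A$.

\begin{proposition}\label{prop:step}
As $t\to0$, we have $T_t(A)=A-\frac t3\grad\Y(A)+O(t^2)$ in every $C^m$ norm. Moreover, $\Y_t(A)=\Y(A)+O(t)$ up to a term that does not depend on $A$.
\end{proposition}
\begin{proof}Given in Appendix~\ref{app:step}.\end{proof}

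\section{Realignment and the Yang--Mills flow}\label{sec:flow}
Proposition~\ref{prop:step} suggests comparing the iterates with the gradient flow
\begin{equation}\label{eq:flow}
\partial_sA(s)=-\grad\Y(A(s)),\qquad A(0)=A_0.
\end{equation}
For this, a step must amplify errors by no more than $1+O(t)$. The following proposition gives such a bound for perturbations of all frequencies.

We call a set of connections \emph{bounded} if it is bounded in every $C^m$. We use the Sobolev norms $\norm{a}_m=\norm{\Lambda^ma}_{L^2(\mu)}$, where $\Lambda$ is a fixed positive elliptic operator of order one with scalar principal symbol.

\begin{proposition}\label{prop:stab}
Let $m>n/2$ be odd. There is $N=N(n,m)$ with the following property. For every bounded set $\mathcal S$ there are $C,t_0>0$ such that, for $A\in\mathcal S$, $t\le t_0$ and $a,e\in\Omega^1$:
\begin{enumerate}
\item $\norm{DT_t(A)a}_0\le(1+Ct)\norm a_0$;
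\item $\norm{DT_t(A)a}_i\le(1+Ct)\norm a_i+t^{-N}\norm a_{i-1}$ for $1\le i\le m$;
\item if $\norm e_m\le t^N$, then $\Gamma_t(A+e)\ge\frac12$ and
\[
\norm{DT_t(A+e)a-DT_t(A)a}_m\le t^{-N}\norm e_m\norm a_m .
\]
\end{enumerate}
\end{proposition}
\begin{proof}Given in Appendix~\ref{app:stab}.\end{proof}

The negative powers of $t$ can be absorbed by comparing the iterates with an approximate solution of high order. This device is due to Strang~\cite{Strang}, and a related one is used in~\cite{KS}. It leads to our main theorem.

\begin{theorem}\label{thm:flow}
Let $A(s)$, $0\le s\le s_*$, be a smooth solution of \eqref{eq:flow}. For every $m$ there are $C,t_0>0$ such that
\[
\norm{T_t^{\,j}(A_0)-A(jt/3)}_{C^m}\le Ct\qquad\text{whenever } 0<t\le t_0 \text{ and } jt/3\le s_*.
\]
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:flow}.\end{proof}

For the classical Yang--Mills energy with $\dim B\le4$, the flow is smooth for all time~\cite{Rade,Waldron}, so $s_*$ is arbitrary.

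In practice one would fix $t$ and iterate until the alignments stop changing. We analyze this when $G$ is a torus and $\dim B\ge2$. Then $\Omega^1$ consists of ordinary forms with values in the Lie algebra, and $F_{A+a}=F_A+da$. Let $\Omega^1_c=d^*\Omega^2$, and let $\lambda_*>0$ be the smallest eigenvalue of $d^*d$ on $\Omega^1_c$. The flow is linear:
\begin{equation}\label{eq:linflow}
A(s)=A_\infty+e^{-s\,d^*d}(A_0-A_\infty),
\end{equation}
where $A_\infty$ is the unique minimizer of $\Y$ in $A_0+\Omega^1_c$.

\begin{theorem}\label{thm:torus}
Let $G$ be a torus, let $\dim B\ge2$, and let $A_0$ be any connection.
\begin{enumerate}
\item For every $m$ there are $C,t_0>0$ such that
\[
\sup_{j\ge0}\norm{F_{A_j}-F_{A(jt/3)}}_{C^m}\le Ct,\qquad 0<t\le t_0 .
\]
\item Suppose that $H^1(B;\mathbb R)=0$, and let $0<\kappa<\lambda_*/3$. For every sufficiently small $t$, the iterates converge in $C^\infty$ to a fixed point $A^t_*$ of $T_t$, with
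\[
\norm{A_j-A^t_*}_{C^0}\le C_t(1-\kappa t)^j .
\]
Moreover, $F_{A^t_*}=F_{A_\infty}+O(t)$ in every $C^m$ norm.
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:torus}.\end{proof}

\section{Examples}\label{sec:ex}
Throughout this section $G=\mathbb R/\mathbb Z$, and $\xi$ is the vector field that generates the action.

\subsection{Projection images}
Let $\M=SO(3)$ with any invariant metric, so that $B=S^2$ is the sphere of viewing directions. Let $\omega$ be the area form of $g_B$, and let $\ell=|\xi|$ be the length of the orbit of an image. Write $F_A=f\,\omega\otimes\xi$. Then $\Y(A)=\frac12\int_B\ell^3f^2\,\omega$ up to a constant, and for a suitable orientation $\int_Bf\,\omega=2$ for every $A$. By Theorem~\ref{thm:torus}, repeated realignment converges for small $t$, and the limit has
\[
f=\frac{2\,\ell^{-3}}{\int_B\ell^{-3}\,\omega}+O(t).
\]
The total inconsistency is fixed by topology. The iteration forgets how direct alignment distributed it, and moves it toward the images that change least under rotation.

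\subsection{Slow drift of the holonomy}
Let $\M=\mathbb R^2/\mathbb Z^2$, with $\xi=\partial_y$, $A_\theta=(dy+\theta\,dx)\otimes\xi$ and $g_{A_\theta}=dx^2+(dy+\theta\,dx)^2$. The parameter $\theta$ is the mismatch accumulated by aligning once around the circle $B$. Each $A_\theta$ is stationary for \eqref{eq:flow}.

By translation symmetry, $T_t$ preserves this family. The method of images gives $\Y_t(A_\theta)=-\frac3t\Theta(\theta)$, where
\[
\Theta(\theta)=\sum_{p,q\in\mathbb Z}e^{-(p^2+(q+p\theta)^2)/8t}.
\]
By Theorem~\ref{thm:mono}, a step adds $\Theta'(\theta)/\Gamma$ to $\theta$, and $\Gamma\to1$ as $t\to0$. Fix $\theta_0<\frac12$. The terms other than $(p,q)=(\pm1,0)$ sum to an even function whose second derivative is $O(t^{-2}e^{-(1+(1-\theta_0)^2)/8t})$ on $|\theta|\le\theta_0$. Hence, uniformly on this interval, a step is
\[
\theta\mapsto\theta\Big(1-\frac{1+o(1)}{2t}\,e^{-(1+\theta^2)/8t}\Big).
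\]
For each small $t$, the mismatch therefore tends to zero, but only after exponentially many steps. This shows that Theorem~\ref{thm:flow} fails for $s_*=\infty$, even modulo gauge. Taking a product with a round sphere shows that the curvature cannot be replaced by the connection in the first part of Theorem~\ref{thm:torus}.

\section{Summary and future work}\label{sec:sum}
We showed that alignment by equivariant diffusion maps is a descent step for a spectral energy, and that its iterates follow the Yang--Mills flow with time step $t/3$. For tori we controlled the iteration for all time, and identified its limit when $H^1(B;\mathbb R)=0$.

These results concern noiseless data in the continuum limit. They do not account for the gain at high noise reported in the tomography experiment of~\cite{RCS}, where the orbit space is a curve and the flow is stationary. Finite samples, actions that are not free, and the behavior of the iterates after a singularity of the flow remain open. The last problem is appealing because the iterates stay smooth and continue to satisfy \eqref{eq:mono}.

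\appendix
\section{Heat kernel asymptotics}\label{app:heat}
Write $g=g_A$, and let $p_s(x,y)$ be its heat kernel and $\rho$ its distance function. Near the diagonal,
\[
p_s\sim(4\pi s)^{-n/2}e^{-\rho^2/4s}(u_0+su_1+\cdots),\qquad u_0=1+O(\rho^2),\quad u_1(x,x)=\tfrac16\Scal(x),
\]
and $p_s=O(s^\infty)$ away from it. The expansion is uniform on bounded sets of connections, and it may be differentiated in $x$, in $y$ and in smooth parameters~\cite[Ch.~2]{BGV}. In particular~\cite{BBG},
\begin{equation}\label{eq:bbg}
\gamma_t(A)\sim g+t\big(\tfrac13\Scal g-\tfrac23\Ric\big)+\cdots,
\end{equation}
where all coefficients are local curvature expressions. By \eqref{eq:T}, there are smooth nonlinear differential operators $T^{(r)}$ such that
\begin{equation}\label{eq:expand}
T_t(A)\sim A+\sum_{r\ge1}t^r\,T^{(r)}(A).
\end{equation}

We also need an estimate off the diagonal. Let $q_s(v)=(4\pi s)^{-n/2}e^{-|v|^2/4s}$. When $\rho$ is below a fixed small radius, put $v=\exp_x^{-1}y$ and identify $T_y\M$ with $T_x\M$ by parallel transport. Beyond this radius, expressions involving $q_s$ are set to zero. A covariant derivative of order $i\le4$ of $\rho^2$ differs from its Euclidean value by $O(\rho^{4-i})$. Differentiating the expansion therefore gives, for $i,l\le2$,
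\begin{equation}\label{eq:off}
\big|\nabla_x^i\nabla_y^lp_s-(-1)^i\partial^{i+l}q_s(v)\big|\le Cs^{1-(i+l)/2}\,w_s,\qquad w_s=s^{-n/2}e^{-\rho^2/8s}+s^n .
\end{equation}
Likewise, for $\Box=\nabla^*\nabla$ on tensors, the kernel of $e^{-s\Box}$ is $q_s(v)\,\mathrm{Id}+O(s\,w_s)$. By Schur's test, the kernels $w_s$ define uniformly bounded operators on $L^2$. Also, $w_s^2\le Cs^{-n/2}w_s$.

\section{Proof of Lemma~\ref{lem:align}}\label{app:align}
At $s=0$, the identity is the unique minimizer of the squared distance, and it is nondegenerate because $u\mapsto\Phi(u\cdot x)$ is an embedding. Compactness of $G$ and the implicit function theorem give a unique smooth minimizer $u(s)$. Let $z(s)=u(s)\cdot y(s)$. Then $z'(0)-y'(0)\in V$. For every generator $\xi$ of the action, $\Phi(z(s))-\Phi(x)$ is orthogonal to $d\Phi(\xi(z(s)))$. Differentiating at $s=0$ gives $A^\Phi z'(0)=0$, which proves the claim.

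\section{Proofs of results from Section~\ref{sec:mono}}
\subsection{Proof of Theorem~\ref{thm:mono}}\label{app:mono}
Let $a\in\Omega^1$ be arbitrary. In an orthonormal frame $X_\alpha$ of $B$,
\[
|df|^2_{g_{A+a}}=\sum_\alpha df(X_\alpha^A-aX_\alpha)^2+\big|df|_V\big|_h^2 .
\]
Applying this to the eigenfunctions of $\Delta_A$ gives
\[
\sum_ie^{-2t\lambda_i}\big(\ip{\Delta_{A+a}\phi_i}{\phi_i}-\lambda_i\big)=c_t\big(\ip{\Gamma a}a-2\ip Ja\big).
\]
The function $e^{-2t\lambda}$ lies above its tangent at $\lambda_i$. By the spectral theorem,
\[
\ip{e^{-2t\Delta_{A+a}}\phi_i}{\phi_i}\ge e^{-2t\lambda_i}-2te^{-2t\lambda_i}\big(\ip{\Delta_{A+a}\phi_i}{\phi_i}-\lambda_i\big).
\]
Summing over $i$, we obtain
\[
\Y_t(A+a)\le\Y_t(A)+\frac3{2t}\big(\ip{\Gamma a}a-2\ip Ja\big).
\]
Taking $a=\Gamma^{-1}J$ proves the second assertion. Both sides are differentiable and agree at $a=0$. Thus $\grad\Y_t(A)=-\frac3tJ$, and \eqref{eq:T} gives the first.

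For the third, choose a bi-invariant metric on $G$ that dominates $h$ on every orbit. Then $\Delta_A\ge\Delta_A^{\rm hor}+\Delta_G$, where the summands are the horizontal Laplacian and the Casimir operator. On the isotypic component of an irreducible representation of dimension $r$, the operator $\Delta_G$ is a scalar, and $\Delta_A^{\rm hor}$ is the Laplacian of a unitary connection on a bundle of rank $r^2$ over $(B,\pi_*\mu)$. By Kato's inequality~\cite{HSU}, the heat trace of this Laplacian is at most $r^2$ times that of the scalar Laplacian $\Delta_B$ of $(B,\pi_*\mu)$. (Conjugation turns the weight into a scalar potential common to both operators.) The min-max principle now gives
\[
\Tr e^{-2t\Delta_A}\le\Tr e^{-2t\Delta_B}\cdot\Tr_{L^2(G)}e^{-2t\Delta_G},
\]
and the right side does not depend on $A$.

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}
For $a\in\Omega^1$, let $\iota a$ be the symmetric tensor with mixed block $a$ and zero horizontal and vertical blocks. It is trace-free, and
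\begin{equation}\label{eq:iota}
\tfrac{d}{d\epsilon}\big|_{0}\,g_{A+\epsilon a}=\iota a,\qquad \sigma\iota a=a,\qquad \ip k{\iota a}=2\ip{\sigma k}a .
\end{equation}
O'Neill's formula~\cite[9.37]{Besse} states that $\Scal=-\frac12|F_A|^2-|\mathrm{II}_A|^2$ plus terms determined by the scalar curvatures of $B$ and of the orbits and by the mean curvature of the orbits. The mean curvature is the horizontal lift of $-\nabla\log\mathrm{vol}(G\cdot x)$, so these terms do not depend on $A$. Hence $\Y=-\int\Scal\,d\mu$ up to a constant. The statement about $\Y_t$ follows from $u_1(x,x)=\frac16\Scal(x)$.

The first variation of $-\int\Scal\,d\mu$ in the direction $k$ is $\ip{\Ric-\frac12\Scal g}{k}$. By \eqref{eq:iota}, $\grad\Y=2\sigma\Ric$. Finally, \eqref{eq:bbg} gives $J=-\frac{2t}3\sigma\Ric+O(t^2)$ and $\Gamma=1+O(t)$, and \eqref{eq:T} completes the proof.

\section{Proofs for Section~\ref{sec:flow}}
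Constants $C$ below are uniform for $A$ in a bounded set and for small $t$. Exponents $N$ depend only on $n$ and the Sobolev index, and may grow from line to line. We write $d_A$ for the covariant exterior derivative, so that $(d_A\chi)X=[X^A,\chi]$ for $\chi\in\Omega^0$.

\subsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}
Write $g=g_A$ and $\Delta=\Delta_A$. It is convenient to allow all variations of the metric while keeping the measure fixed. For a metric $g'$, let $\Delta'$ be the operator of the form $\int|df|^2_{g'}\,d\mu$ on $L^2(\mu)$, and define $\gamma_t[g']$ from its eigenpairs by \eqref{eq:gamma}. For any real orthonormal basis $(f_i)$ of $L^2(\mu)$,
\begin{equation}\label{eq:basis}
\gamma_t[g']=\frac1{c_t}\sum_id(e^{-t\Delta'}f_i)\otimes d(e^{-t\Delta'}f_i).
\end{equation}

\begin{lemma}\label{lem:hol}
Let $m>n/2$ be odd. The map $k\mapsto\gamma_t[g+k]$ extends holomorphically to a complex ball in $H^m$ whose radius does not depend on $t$. On this ball $\norm{\gamma_t[g+k]}_m\le Ct^{-N}$.
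\end{lemma}
\begin{proof}
On the contour $z=-1+|y|+\mathrm iy$, $y\in\mathbb R$, the resolvent $(z-\Delta)^{-1}:H^l\to H^{l+2}$ is bounded uniformly in $z$. For $0\le l\le m-1$, multiplication by $H^m$ preserves $H^{l+1}$. Since $\Delta'-\Delta$ is in divergence form, it maps $H^{l+2}$ to $H^l$ with norm at most $C\norm k_m$, holomorphically in $k$. A Neumann series then bounds $(z-\Delta')^{-1}$ between the same spaces for $k$ in a fixed ball. With $b=(m+1)/2$, Cauchy's formula reads
\[
e^{-s\Delta'}=\pm\frac{(b-1)!}{2\pi\mathrm i\,s^{b-1}}\int e^{-sz}(z-\Delta')^{-b}\,dz .
\]
So $e^{-s\Delta'}:L^2\to H^{m+1}$ is holomorphic in $k$, with norm at most $Cs^{-b}$. The inclusion $H^{m+1}\subset L^2$ is Hilbert--Schmidt. Thus $e^{-t\Delta'}=(e^{-t\Delta'/2})^2$ has Hilbert--Schmidt norm at most $Ct^{-2b}$ from $L^2$ to $H^{m+1}$. As $H^m$ is an algebra, \eqref{eq:basis} proves the lemma.
\end{proof}

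Let $Kk$ be the derivative of $\gamma_t[g']$ at $g$ in the direction of a smooth symmetric tensor $k$. The third part of the next lemma is the key estimate.

\begin{lemma}\label{lem:K}
The operator $K$ is symmetric and nonnegative on $L^2$, and the following hold.
\begin{enumerate}
\item $\norm{Kk}_0\le C\norm k_0$.
\item $\norm{Kk}_m\le Ct^{-N}(\norm k_{m-1}+\norm{\dv k}_{m-1})$ for $m\ge1$.
\item If $k$ is trace-free, then
\begin{equation}\label{eq:key}
\ip{Kk}k\le\tfrac12\norm k_0^2+\tfrac12\ip{e^{-t\Box/2}k}k+Ct\big(\norm k_0^2+\norm{\dv k}_0^2\big).
\end{equation}
\item If $\chi$ is a divergence-free vector field, then $\norm{(K-1)\Lie_\chi g}_m\le Ct\norm\chi_{m+1}$ for $m\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $\Delta'$ in the direction $k$ is $-L_k$, where
\begin{equation}\label{eq:Lk}
L_kf=-\dv(k\nabla f)=-k\cdot\nabla^2f-(\dv k)\cdot\nabla f .
\end{equation}
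Let $\odot$ denote the symmetrized tensor product. By \eqref{eq:basis} and Duhamel's formula,
\begin{equation}\label{eq:Kk}
Kk=\frac2{c_t}\sum_ie^{-t\lambda_i}\,d\phi_i\odot d\psi_i,\qquad \psi_i=\int_0^te^{-(t-s)\lambda_i}e^{-s\Delta}L_k\phi_i\,ds .
\end{equation}
Put $k_{il}=\int k(\nabla\phi_i,\nabla\phi_l)\,d\mu$. Then
\begin{equation}\label{eq:form}
\ip{Kk}{k'}=\frac2{c_t}\int_0^t\sum_{i,l}e^{-(2t-s)\lambda_i-s\lambda_l}\,k_{il}k'_{il}\,ds,
\end{equation}
which is symmetric and nonnegative.

For the first assertion, note that $k_{il}=0$ if $\lambda_l=0$. Otherwise the integral of the exponential in \eqref{eq:form} is at most $e^{-t\lambda_i}/\lambda_l$. Bessel's inequality for the orthonormal fields $\lambda_l^{-1/2}\nabla\phi_l$, together with \eqref{eq:bbg}, gives
\[
\ip{Kk}k\le\frac2{c_t}\sum_ie^{-t\lambda_i}\norm{k\nabla\phi_i}_0^2=\frac{2c_{t/2}}{c_t}\ip{\gamma_{t/2}}{k^2}\le C\norm k_0^2 .
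\]

For the second, we have $\int_0^te^{-s\lambda}ds\le2/(1+\lambda)$ when $t\le1$, so $\norm{\psi_i}_{m+1}\le C\norm{L_k\phi_i}_{m-1}$. By \eqref{eq:Lk}, this is at most $C(1+\lambda_i)^N(\norm k_{m-1}+\norm{\dv k}_{m-1})$. Summing in \eqref{eq:Kk} with Weyl's bound gives the claim.

For the third, let $\beta(s)$ be the sum in \eqref{eq:form} with $k'=k$. It is convex in $s$, so
\begin{equation}\label{eq:trap}
\ip{Kk}k\le\frac12\cdot\frac{2t}{c_t}\big(\beta(0)+\beta(t)\big),\qquad \frac{2t}{c_t}=8t^2(8\pi t)^{n/2}.
\end{equation}
(Bounding a Duhamel two-point function by convexity is classical; see~\cite{DLS}.) We estimate the two endpoints. The first is
\[
\beta(0)=\sum_ie^{-2t\lambda_i}\norm{L_k\phi_i}_0^2=\int L_k^xL_k^y\,p_{2t}(x,y)\big|_{y=x}\,d\mu(x).
\]
Expand it by \eqref{eq:Lk} and apply \eqref{eq:off}. Since $k$ is trace-free, $\partial^4q_{2t}(0)$ contracted with $k\otimes k$ equals $2|k|^2(4t)^{-2}(8\pi t)^{-n/2}$. Since $\partial^3q_{2t}(0)=0$, every other term has a coefficient $O(t^{-1-n/2})$. Therefore
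\begin{equation}\label{eq:b0}
\frac{2t}{c_t}\beta(0)\le\norm k_0^2+Ct\big(\norm k_0^2+\norm{\dv k}_0^2\big).
\end{equation}

The second endpoint is $\beta(t)=\iint\operatorname{tr}(k_xWk_yW^{\mathsf T})$, where $W=\nabla_x\nabla_yp_t$ and $k_x=k(x)$. Put $z=v/\sqrt t$. By \eqref{eq:off}, $W=\frac{q_t}{2t}(1-\frac12zz^{\mathsf T})+O(w_t)$. Using $q_t^2=(8\pi t)^{-n/2}q_{t/2}$ and Schur's test, we get
\begin{equation}\label{eq:bt}
\frac{2t}{c_t}\beta(t)=\iint q_{t/2}\,\big(k_x\cdot k_y+\tfrac12H\big)+O(t)\norm k_0^2,
\end{equation}
where
\[
H=k_x(z,z)\,k_y(z,z)-4\,k_xz\cdot k_yz+2\,k_x\cdot k_y .
\]
The term $k_x\cdot k_y$ in \eqref{eq:bt} contributes $\ip{e^{-t\Box/2}k}k+O(t)\norm k_0^2$. For trace-free $k$, the function $q_{t/2}H$ is the contraction of $t^2\partial^4q_{t/2}$ with $k_x\otimes k_y$. By \eqref{eq:off} and integration by parts,
\[
\iint q_{t/2}H=t^2\norm{e^{-t\Delta/4}\dv\dv k}_0^2+O(t)\norm k_0^2\le Ct\big(\norm{\dv k}_0^2+\norm k_0^2\big),
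\]
since $e^{-t\Delta/4}\dv$ has norm at most $Ct^{-1/2}$ on $L^2$. Combining this with \eqref{eq:trap}--\eqref{eq:bt} proves \eqref{eq:key}.

For the fourth, the flow of $\chi$ preserves $\mu$, so pulling back by it commutes with $g'\mapsto\gamma_t[g']$. Hence $(K-1)\Lie_\chi g=\Lie_\chi(\gamma_t-g)$, and \eqref{eq:bbg} applies.
\end{proof}

The next lemma removes the divergence from a variation of the connection.

\begin{lemma}\label{lem:gauge}
For $a\in\Omega^1$, set $\chi=(1+d_A^*d_A)^{-1}d_A^*a$ and $k_0=\iota a-\Lie_\chi g$. Then $\chi$ is divergence-free, $\sigma\Lie_\chi g=d_A\chi$, and $k_0$ is trace-free. For all $m\ge0$,
\[
\norm\chi_{m+1}+\norm{k_0}_m+\norm{\dv k_0}_m\le C\norm a_m .
\]
\end{lemma}
\begin{proof}
The field $[X^A,\chi]$ is vertical. Thus $\Lie_\chi g$ has zero horizontal block and mixed block $d_A\chi$. Its trace is twice the divergence of $\chi$ along the orbit. This divergence is constant on the orbit and has integral zero, so it vanishes. The bounds on $\chi$ and $k_0$ follow from elliptic regularity.

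On invariant tensors, $\dv$ is a first order operator over $B$ whose symbol is contraction with a horizontal vector. So if $k$ has zero horizontal block, $\dv k+d_A^*\sigma k$ is of order zero in $k$. This applies to $k_0$, for which $d_A^*\sigma k_0=d_A^*(a-d_A\chi)=\chi$.
\end{proof}

We now prove the proposition. Formula \eqref{eq:T} for an orthogonal projection is valid with blocks taken relative to any fixed connection. Differentiate it in the splitting given by $A$, and use $\Gamma=1+O(t)$ and $J=O(t)$. This gives
\begin{equation}\label{eq:DT}
DT_t(A)a=(\sigma+tR)\,K\iota a,
\end{equation}
where $R$ is a bundle map bounded in every $C^m$.

Let $k=\iota a=k_0+\Lie_\chi g$. By Lemmas~\ref{lem:K} and~\ref{lem:gauge},
\[
\ip{(K-1)k}k=\ip{(K-1)k_0}{k_0}+\ip{(K-1)\Lie_\chi g}{k+k_0}\le Ct\norm a_0^2 .
\]
By \eqref{eq:iota} and \eqref{eq:DT}, the symmetric operator $\widehat K=\sigma K\iota$ therefore satisfies
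\begin{equation}\label{eq:Khat}
0\le\widehat K\le1+Ct,\qquad\norm{DT_t(A)-\widehat K}_{L^2\to L^2}\le Ct .
\end{equation}
This proves the first assertion.

Next, write $K\iota a=\Lie_\chi g+(K-1)\Lie_\chi g+Kk_0$. The same lemmas and \eqref{eq:DT} give
\[
\norm{DT_t(A)a}_i\le\norm{d_A\chi}_i+Ct\norm a_i+Ct^{-N}\norm a_{i-1}.
\]
The map $a\mapsto d_A\chi$ is a pseudodifferential operator of order zero with $L^2$ norm at most one. Its commutator with $\Lambda^i$ has order $i-1$, so $\norm{d_A\chi}_i\le\norm a_i+C\norm a_{i-1}$. This proves the second assertion. If $d_A^*a=0$, then $\chi=0$, and we get the stronger bound
\begin{equation}\label{eq:smooth}
\norm{DT_t(A)a}_i\le t^{-N}\norm a_{i-1}.
\end{equation}

Finally, $g_{A+e}$ is a polynomial in $e$. By Lemma~\ref{lem:hol} and Cauchy's estimate, $\norm{\gamma_t(A+e)-\gamma_t(A)}_m\le Ct$ on a complex ball $\norm e_m\le t^N$. On this ball $\Gamma=1+O(t)$ in the algebra $H^m$, so $T_t(A+e)-A$ is holomorphic and bounded. Cauchy's estimate for the second derivative gives the third assertion, after $N$ is enlarged.

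\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}
Let $\Hs_A$ be the derivative of $\grad\Y$ at $A$. Both $F_{A+a}-F_A-d_Aa$ and $|\mathrm{II}_{A+a}|^2$ are polynomials in $a$ without derivatives, and the former is homogeneous of degree two. Hence $\Hs_A-d_A^*d_A$ has order zero.

\begin{lemma}\label{lem:lin}
For every smooth $f$, the problem $\partial_sa+\Hs_{A(s)}a=f$, $a(0)=0$, has a smooth solution on $[0,s_*]$.
\end{lemma}
\begin{proof}
We use DeTurck's trick. Seek $a=b+d_A\chi$ with $\chi(s)=\int_0^sd_{A(s')}^*b(s')\,ds'$. The equation becomes
\[
\partial_sb+(\Hs_A+d_Ad_A^*)b=f-Z\chi,\qquad Z=\Hs_Ad_A+\partial_s(d_A).
\]
Since $d_Ad_A$ has order zero, $Z$ has order at most one. The left side is a heat operator, and its causal inverse maps $L^2_sH^{m-1}$ boundedly to $L^2_sH^{m+1}$. Also $\norm{Z\chi(s)}_{m-1}^2\le C\int_0^s\norm b_{m+1}^2$. For the Picard iterates $b_r$, the functions $\delta_r(s)=\int_0^s\norm{b_{r+1}-b_r}_{m+1}^2$ thus satisfy $\delta_{r+1}(s)\le C\int_0^s\delta_r$. The iterates converge for every $m$, and the equation gives smoothness in $s$.
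\end{proof}

Fix a large odd $m$. By Sobolev embedding, it suffices to prove the estimate in $H^m$. With $N$ as in Proposition~\ref{prop:stab}, set
\[
\tn a=\sum_{i=0}^mt^{(N+2)i}\norm a_i .
\]
The first two parts of the proposition give
\begin{equation}\label{eq:w1}
\tn{DT_t(A)a}\le(1+Ct)\tn a .
\end{equation}
This norm and $\norm\cdot_m$ differ by at most a fixed power of $t$. So by the third part there is an integer $\nu=\nu(n,m)$ such that, for small $t$, the condition $\tn e\le t^\nu$ implies
\begin{equation}\label{eq:w2}
\norm e_m\le t,\qquad\Gamma_t(A+e)\ge\tfrac12,\qquad\tn{DT_t(A+e)a-DT_t(A)a}\le t^2\tn a .
\end{equation}
Note that $\nu$ does not depend on the bounded set containing $A$.

Now let $\tilde A(s)=A(s)+\sum_{r=1}^\nu t^ra_r(s)$, and expand the residual
\begin{equation}\label{eq:res}
\tilde A(s+t/3)-T_t(\tilde A(s))
\end{equation}
in powers of $t$ using \eqref{eq:expand}. The coefficients of $t^0$ and $t^1$ vanish, by Proposition~\ref{prop:step} and \eqref{eq:flow}. For $1\le r\le\nu$, the coefficient of $t^{r+1}$ is
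\[
\tfrac13\big(\partial_sa_r+\Hs_{A(s)}a_r-f_r\big),
\]
where $f_r$ is a smooth local expression in $A,a_1,\dots,a_{r-1}$. By Lemma~\ref{lem:lin}, we can successively choose $a_r$ with $a_r(0)=0$ so that these coefficients vanish. Then \eqref{eq:res} is $O(t^{\nu+2})$ in $H^m$, and the connections $\tilde A(s)$ form a bounded set.

Let $s_j=jt/3$ and $e_j=A_j-\tilde A(s_j)$, so that $e_0=0$. As long as $\tn{e_j}\le t^\nu$, the bounds \eqref{eq:w1} and \eqref{eq:w2} give
\[
\tn{e_{j+1}}\le(1+Ct)\tn{e_j}+Ct^{\nu+2}.
\]
Over $3s_*/t$ steps this yields $\tn{e_j}\le C't^{\nu+1}$, which is below $t^\nu$ for small $t$. So the induction closes and $\norm{e_j}_m\le t$. Since $\tilde A(s)=A(s)+O(t)$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:torus}}\label{app:torus}
For a torus, $d_A=d$ and $\Hs_A=\Hs=d^*d$ for all $A$. Let $\Pi$ be the orthogonal projection onto $\Omega^1_c$. By Hodge theory, its kernel consists of the closed forms, and it is bounded on each $H^m$. We first show that realignment contracts $\Omega^1_c$.

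\begin{lemma}\label{lem:contr}
Let $0<\kappa<\lambda_*/3$, and let $\mathcal S$ be bounded. For small $t$, all $A\in\mathcal S$ and all $b\in\Omega^1_c$, we have $\norm{DT_t(A)b}_0\le(1-\kappa t)\norm b_0$.
\end{lemma}
\begin{proof}
Suppose not. Along a sequence $t\to0$, there are derivatives $D_t$ of $T_t$ at points of $\mathcal S$, and unit vectors $b_t\in\Omega^1_c$, with $\norm{D_tb_t}_0>1-\kappa t$. By \eqref{eq:Khat},
\[
1-Ct\le\norm{\widehat Kb_t}_0^2\le(1+Ct)\ip{\widehat Kb_t}{b_t}.
\]
Thus $k=\iota b_t$ satisfies $\ip{Kk}k\ge\norm k_0^2-Ct$. Since $d^*b_t=0$, Lemma~\ref{lem:gauge} gives $\norm{\dv k}_0\le C$. Then \eqref{eq:key} implies
\[
\ip{(1-e^{-t\Box/2})k}k\le Ct .
\]
It follows that $k-e^{-t\Box/2}k\to0$ in $L^2$. Since $xe^{-2x}\le1-e^{-x}$ for $x\ge0$, it also follows that $e^{-t\Box/2}k$ is bounded in $H^1$. By Rellich's theorem, a subsequence of $b_t=\sigma k$ converges in $L^2$ to a unit vector $b$ in the closure of $\Omega^1_c$.

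Consider the forms $Q_t(a,a')=t^{-1}\ip{(1-D_t^*D_t)a}{a'}$. They satisfy $Q_t(a,a)\ge-C\norm a_0^2$ and $Q_t(b_t,b_t)\le2\kappa$. For a fixed smooth $\psi$, differentiating \eqref{eq:expand} gives $D_t\psi=\psi-\frac t3\Hs\psi+O(t^2)$. By \eqref{eq:Khat}, $D_t^*-D_t=O(t)$ on $L^2$. Hence $t^{-1}(1-D_t^*D_t)\psi$ is bounded in $L^2$, and testing against smooth forms shows that it converges weakly to $\frac23\Hs\psi$. We may therefore pass to the limit in
\[
Q_t(b_t,b_t)=2Q_t(\psi,b_t)-Q_t(\psi,\psi)+Q_t(b_t-\psi,b_t-\psi).
\]
Take $\psi$ to be a partial sum of the expansion of $b$ in eigenforms of $\Hs$. We obtain
\[
2\kappa\ge\tfrac23\ip{\Hs\psi}\psi-C\norm{b-\psi}_0^2\ge\tfrac23\lambda_*\norm\psi_0^2-C\norm{b-\psi}_0^2 .
\]
Letting $\psi\to b$ gives $\kappa\ge\lambda_*/3$, a contradiction.
\end{proof}

Fix $0<\kappa<\lambda_*/3$ and a large odd $m>n/2+1$, and keep the norm and the integer $\nu$ of Appendix~\ref{app:flow}. Apply Lemma~\ref{lem:contr} with a slightly larger constant, and combine it with \eqref{eq:smooth} and \eqref{eq:w2}. For $A$ in a bounded set, small $t$ and $\tn e\le t^\nu$, we get
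\begin{equation}\label{eq:contr}
\tn{\Pi DT_t(A+e)b}\le(1-\kappa t)\tn b,\qquad b\in\Omega^1_c .
\end{equation}

We next use gauge invariance. For a smooth map $u:B\to G$, the diffeomorphism $x\mapsto u(\pi x)\cdot x$ preserves $g_B$ and $h$, because $G$ is abelian. Hence
\[
T_t(A+u^{-1}du)=T_t(A)+u^{-1}du .
\]
Modulo the forms $u^{-1}du$, every closed form lies in a fixed compact set $\mathcal C$ of harmonic forms. The operators $T^{(r)}$ are local and closed forms are locally exact, so $T^{(r)}(A+\alpha)=T^{(r)}(A)$ for closed $\alpha$. Consequently,
\begin{equation}\label{eq:harm}
T_t(A+\alpha)=T_t(A)+\alpha+O(t^{\nu+2})\qquad\text{uniformly for }\alpha\in\mathcal C .
\end{equation}

For the first assertion, construct $\tilde A(s)$ for all $s\ge0$ as before, now with
\[
a_r(s)=\int_0^se^{-(s-s')\Hs}\,\Pi f_r(s')\,ds' .
\]
By \eqref{eq:linflow}, the bound $\Hs\ge\lambda_*$ on $\Omega^1_c$, and induction on $r$, all derivatives of $a_r$ are bounded on $[0,\infty)$. So the $\tilde A(s)$ form a bounded subset of $A_0+\Omega^1_c$, and the image of \eqref{eq:res} under $\Pi$ is $O(t^{\nu+2})$ uniformly in $s$.

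Let $b_j=\Pi(A_j-\tilde A(s_j))$. Then $A_j$ is gauge equivalent to $A_j'=\tilde A(s_j)+\alpha_j+b_j$ for some $\alpha_j\in\mathcal C$, and
\[
b_{j+1}=\Pi\big(T_t(A_j')-T_t(A_j'-b_j)\big)+\Pi\big(T_t(\tilde A(s_j)+\alpha_j)-\tilde A(s_{j+1})\big).
\]
As long as $\tn{b_j}\le t^\nu$, the bounds \eqref{eq:contr} and \eqref{eq:harm} give
\[
\tn{b_{j+1}}\le(1-\kappa t)\tn{b_j}+Ct^{\nu+2}.
\]
Since $b_0=0$, induction yields $\tn{b_j}\le C\kappa^{-1}t^{\nu+1}\le t^\nu$ for all $j$. The first assertion follows from $F_{A_j}=F_{\tilde A(s_j)}+db_j$.

For the second assertion, we have $\mathcal C=\{0\}$, and so
\[
A_{j+1}'=A_0+\Pi\big(T_t(A_j')-A_0\big).
\]
Every point between $A_j'$ and $A_{j+1}'$ is within $t^\nu$, in the norm $\tn\cdot$, of the convex hull of the $\tilde A(s)$, which is a bounded set. By \eqref{eq:contr},
\[
\tn{A_{j+2}'-A_{j+1}'}\le(1-\kappa t)\tn{A_{j+1}'-A_j'}.
\]
By \eqref{eq:w1} and \eqref{eq:w2}, $T_t$ is Lipschitz on these segments. Hence the increments $A_{j+1}-A_j=T_t(A_j')-A_j'$ converge in $H^m$ at the rate $(1-\kappa t)^j$. Their limit is zero, by the third part of Theorem~\ref{thm:mono} and the bound $\Gamma_t(A_j)=\Gamma_t(A_j')\ge\frac12$. So $A_j$ converges in $H^m$ at the same rate.

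It remains to obtain smooth convergence without decreasing $t$. Write $A_j'=A_0+b$ with $d^*b=0$. When $\Delta_{A_0+b}$ is expanded in nondivergence form, the only derivatives of $b$ that occur are the divergences of its Lie algebra components. Since $d^*b=0$, these are of order zero in $b$.

Suppose that the $A_j'$ are bounded in $H^l$ for some $l\ge m$. Then the coefficients of $\Delta_{A_j'}$ are bounded in $H^l$, and elliptic regularity bounds each eigenfunction in $H^{l+2}$ by a polynomial in its eigenvalue, uniformly in $j$. The metrics $g_{A_j'}$ are uniformly equivalent, so Weyl's bound is uniform as well. Thus $\gamma_t(A_j')$, $T_t(A_j')$ and $A_{j+1}'$ are bounded in $H^{l+1}$.

By induction, the increments are bounded in every Sobolev norm, and by interpolation they decay geometrically in each. Hence $A_j$ converges in $C^\infty$, and by continuity the limit is a fixed point. The estimate for its curvature follows by letting $j\to\infty$ in the first assertion.

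\end{document}
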